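\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}[section]
\newcommand{\G}{\mathcal G}
\newcommand{\En}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\journal{Preprint}

\begin{document}
\begin{frontmatter}
\title{Global convergence of Train-and-Unroll with random depth for symmetric self-composing neural operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A self-composing neural operator applies one backbone many times. Its geometric error bound assumes that the backbone is close to a contraction with the correct fixed point. We prove that training can deliver such a backbone. We consider strongly convex problems with the energy error as the loss, and normalized backbones that are linear in their trainable weights and can represent a Richardson step. Training at one depth at a time can fail in this setting: for a two-parameter backbone, Train-and-Unroll run to convergence at each stage stalls at a depth-independent floor from every initialization. Drawing the depth at random removes such traps. For quadratic energies and affine backbones with symmetric linear part, every stationary point of a finite random-depth loss, with mean depth of order $N$ and a random initial state, has loss $O(1/N)$. The constant is independent of the mesh, and no stability constraint is imposed. From every initialization, a depth curriculum with exact projected gradient steps then converges to a contraction that solves each training problem exactly. It needs $O(\log(1/\varepsilon))$ steps for accuracy $\varepsilon$, with a constant polynomial in the size and conditioning of the problem. For nonlinear backbones constrained to be gradient steps of convex potentials, stationary points have loss $O(N^{-1/2})$, and stochastic gradient descent attains this bound in a mesh-independent number of steps. The results apply to Darcy flow and to the Helmholtz equation in least-squares form.
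\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Many tasks in science and engineering require the same partial differential equation (PDE) to be solved for a large number of coefficients and sources. Neural operators such as DeepONet~\cite{lu}, FNO~\cite{li} and MgNO~\cite{mgno} learn the solution map once and then reuse it. He, Liu and Xu~\cite{hlx} proposed the self-composing form $\mathcal P\circ(\G\circ)^n\circ\mathcal L$, in which a single backbone $\G$ plays the role of one step of an iterative solver. They train it by Train-and-Unroll (T\&U): the loss at depth $n$ is minimized, and the result initializes depth $n+1$.

The approximation power of such models is increasingly well understood. Suitable weights can be written down by emulating a classical iteration~\cite{nguyen,schwab}. If the backbone is close to a contraction whose fixed point is the solution, the error decays geometrically down to a bias floor~\cite{hlx}; see also~\cite{irno}. These results do not show that training finds such weights. The loss is a nonconvex polynomial of high degree even for affine backbones, and the training error reported in~\cite{hlx} saturates as the depth grows. This leads to the following question.

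\begin{question}\label{q}
Can gradient-based training, started anywhere, turn a self-composed backbone into a convergent solver? If so, how should the depth be scheduled?
\end{question}

In this work, we answer Question~\ref{q} for strongly convex problems trained with the energy error. The backbone is linear in its trainable weights, as it is when the output layer of a gate network is trained. It has bounded weights, and it can represent one Richardson step. It may contain arbitrarily many other features. Our results are as follows.
\begin{itemize}
\item \textbf{Deterministic depth has traps.} There is a two-parameter backbone for which T\&U, run to convergence at each stage, stalls at a fixed error from every initialization. Direct training from zero stalls at the same points (Theorem~\ref{thm:trap}).
\item \textbf{Random depth removes them.} Let the energy be quadratic and the backbone affine with symmetric linear part. Draw the depth from a mixture of two geometric laws with means of order $1/\lambda$, and draw the initial state at random. Wherever the loss is finite, every stationary point has loss $O(\lambda)$, uniformly in the mesh (Theorem~\ref{thm:main}).
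\item \textbf{Contraction emerges from training.} For the same backbones, a curriculum with exact gradients converges from every initialization to a contraction with no bias floor on the training set (Theorem~\ref{thm:alg}). The limit also solves most unseen instances exactly (Corollary~\ref{cor:gen}).
\item \textbf{Nonlinear and nonsymmetric backbones.} Under a convex stability constraint, analogous landscape bounds hold for nonlinear gradient-type backbones and for nonsymmetric affine ones (Theorem~\ref{thm:nonlin}). Stochastic gradient descent then has a mesh-independent guarantee (Corollary~\ref{cor:sgd}).
\end{itemize}
These results do not cover the unconstrained nonsymmetric V-cycle and the $L^2$ loss used in the ultrasound experiments of~\cite{hlx}. They also do not show that the learned solver is faster than Richardson iteration.

Supervising several depths, or a random depth, is an established heuristic~\cite{andry,hsieh,bansal,geiping}, and random initial states are used in~\cite{geiping}. Global results for weight-tied models are known for particular architectures and data models, including linear equilibrium networks~\cite{kawaguchi} and looped transformers~\cite{gatmiry,yang}. Our closest predecessors come from control. Hardt, Ma and Recht~\cite{hmr} proved an inequality of the type in Theorem~\ref{thm:main}, called weak quasi-convexity, for the identification of linear systems whose characteristic polynomials are suitably restricted. Policy gradient converges globally for the linear quadratic regulator~\cite{fazel}, and annealing a discount factor finds a stabilizing controller~\cite{lamperski,perdomo}. We borrow this annealing. Those control results optimize over all feedback matrices, whereas our weights range over a prescribed feature space shared by all instances. Our main estimate is a passivity argument in the tradition of~\cite{willems,ljung}, applied to backpropagation through the shared block. To our knowledge, its consequences for the training landscape are new.

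The paper is organized as follows. Section~\ref{sec:landscape} analyzes the losses with random and deterministic depth. Section~\ref{sec:train} gives the training algorithm and proves its convergence. Section~\ref{sec:app} verifies the assumptions for Darcy and Helmholtz problems, and Section~\ref{sec:concl} concludes.

\section*{Notation summary}
\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$n$, $d$, $p$, $m$ & Depth, state dimension, number of weights, sample size\\
$\kappa$, $\tau=1/(16\kappa)$ & Bound on the condition number, Richardson step size\\
$\G_\theta$, $\theta_*$ & Backbone, weights of the Richardson step\\
$L_n$ & Loss at depth $n$\\
$J_\lambda$, $F_\lambda$ & Losses with random depth of mean about $1/\lambda$\\
$C$ & A constant bounded by a polynomial in $\kappa$\\
\bottomrule
\end{tabular}
\end{center}

\section{Self-composing neural operators and landscape analysis}\label{sec:landscape}

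\subsection{Backbones and training losses}

Let $V$ be a Euclidean space of dimension $d$, such as a finite element space. An instance $v$ determines a $C^2$ energy $\En$ on $V$ with $I\preceq\nabla^2\En\preceq\kappa I$. Its minimizer $u^*$ is normalized by $|u^*|\le1$. We usually omit $v$ from the notation. The error is measured by $\ell(u)=2(\En(u)-\En(u^*))$, which satisfies
\begin{equation}\label{eq:equiv}
|u-u^*|^2\le\ell(u)\le|\nabla\En(u)|^2\le\kappa\,\ell(u).
\end{equation}
For a quadratic energy with $\nabla\En(u)=Au-f$, this is the squared energy norm $\ip{A(u-u^*)}{u-u^*}$.

The backbone is
\[
\G_\theta(u;v)=u-X_\theta(u;v),\qquad X_\theta=\sum_{i=1}^p\theta_iX_i .
\]
The features $X_i$ are $C^1$ in $u$ and depend arbitrarily on $v$. The weights lie in a closed convex subset $\Theta$ of the unit ball of $\mathbb R^p$. We assume throughout:
\begin{enumerate}
\item[(H1)] $\|D_uX_\theta\|\le1/16$ and $|X_\theta(0)|\le1$ whenever $|\theta|\le1$.
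\item[(H2)] There is $\theta_*\in\Theta$ such that $X_{\theta_*}=\tau\nabla\En$ for all instances, where $\tau=1/(16\kappa)$.
\end{enumerate}
Condition (H1) fixes the scale of the features. It allows expanding backbones. When $\Theta$ is the unit ball, (H2) holds after enlarging $\kappa$ as soon as $\nabla\En$ lies in the span of the features.

We consider three classes.
\begin{enumerate}
\item[(S)] The energies are quadratic, $X_\theta(u)=M_\theta u-b_\theta$ with $M_\theta$ symmetric, and $\Theta$ is the whole unit ball.
\item[(A)] The energies are quadratic, $X_\theta(u)=M_\theta u-b_\theta$, and $\|I-32M_\theta\|\le1$ for $\theta\in\Theta$. No symmetry is required.
\item[(N)] The energies are general, and $X_\theta=\nabla\Phi_\theta$ with $\Phi_\theta$ convex for $\theta\in\Theta$.
\end{enumerate}

Let $u_0$ be uniformly distributed on the sphere of radius $\sigma\in[0,1]$, and put $u_{n+1}=\G_\theta(u_n)$. The loss at depth $n$ is $L_n(\theta)=\mathbb E\,\ell(u_n)$, averaged over $u_0$ and the instances. In class (S) we use a training set $v_1,\dots,v_m$. In the other two classes any distribution of instances is allowed. For $0<\lambda\le1/2$ define
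\[
J_\lambda=\sum_{n\ge0}\lambda(1-\lambda)^nL_n,\qquad F_\lambda=J_\lambda+\lambda J_{\lambda/4}.
\]
Thus $J_\lambda$ is the expected loss at a geometric depth, and $F_\lambda$ adds occasional longer runs.

In class (S), put $G_\theta=I-M_\theta$ and $g(\theta)=\max_j\|G_\theta(v_j)\|$. Since $u_0$ is centered and isotropic,
\begin{equation}\label{eq:excite}
L_n(\theta)\ge\mu\,g(\theta)^{2n},\qquad\mu=\frac{\sigma^2}{md}.
\end{equation}
For $\sigma>0$, the loss $F_\lambda$ is therefore finite exactly on
\[
\mathcal D_\lambda=\{\theta\in\Theta:(1-\lambda/4)g(\theta)^2<1\}.
\]

\subsection{Theoretical justification for random-depth training}

We call $\theta$ stationary for a loss $F$ if $\ip{\nabla F(\theta)}{\theta'-\theta}\ge0$ for all $\theta'\in\Theta$.

\begin{theorem}\label{thm:main}
In class {\rm(S)}, there is $C_0\ge1$, bounded by a polynomial in $\kappa$ alone, such that
\begin{equation}\label{eq:main}
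\ip{\nabla F_\lambda(\theta)}{\theta-\theta_*}\ge\frac\tau2F_\lambda(\theta)-C_0\lambda
\end{equation}
for all $0<\lambda\le1/2$ and $\theta\in\mathcal D_\lambda$. In particular, every stationary point in $\mathcal D_\lambda$ satisfies $F_\lambda(\theta)\le2C_0\lambda/\tau$.
\end{theorem}

\begin{remark}
The order $\lambda$ cannot be improved, since $F_\lambda\ge\lambda L_0$. The theorem needs no distributional assumption on the training set and no over-parameterization.
\end{remark}

We prepare the proof with three lemmas. Fix an instance, an initial state and $\theta$. Write $\gamma=1-\lambda$ and $\pi_n=\lambda\gamma^n$. For sequences in $V$, set
\[
(z,z')_\pi=\sum_n\pi_n\ip{z_n}{z'_n},\qquad\bar z=\sum_n\pi_nz_n,\qquad\Delta z_n=z_{n+1}-z_n,
\]
and let $\|\cdot\|_\pi$ be the associated norm. Put
\begin{gather*}
e_n=u_n-u^*,\qquad\rho_n=\nabla\En(u_n),\qquad H_n=D_uX_\theta(u_n),\\
J=\sum_n\pi_n\ell(u_n),\qquad\Lambda=\ip{\nabla_\theta J}{\theta-\theta_*}.
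\end{gather*}
Note that $|e_0|\le2$ and $|\Delta u_0|\le2$.

In class (S) we suppose $\gamma\|G_\theta\|^2<1$. In classes (A) and (N) we have $\|I-H_n\|\le1$. Hence the iterates and their derivatives grow at most like a polynomial times $q^n$, for some $q\ge1$ with $\gamma q^2<1$. This justifies the termwise operations below. The adjoint state is the solution of
\begin{equation}\label{eq:adj}
x_n=\rho_n+\gamma(I-H_n)^Tx_{n+1}
\end{equation}
given by the convergent series, and we write $y_n=x_{n+1}$. The geometric law has no memory, so
\begin{equation}\label{eq:shift}
(x,z)_\pi=\lambda\ip{x_0}{z_0}+\gamma\sum_n\pi_n\ip{y_n}{z_{n+1}}.
\end{equation}

\begin{lemma}\label{lem:adj}
For every sequence $z$ with $\|z\|_\pi<\infty$,
\begin{equation}\label{eq:dual}
(\rho,z)_\pi=\lambda\ip{x_0}{z_0}+\gamma(y,\Delta z+Hz)_\pi .
\end{equation}
Moreover,
\begin{equation}\label{eq:Lambda}
\Lambda=R+2\gamma\tau(y,\rho)_\pi,\qquad R:=2\gamma(y,\Delta u)_\pi .
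\end{equation}
In classes {\rm(S)} and {\rm(A)}, put $\tilde e=e-\bar e$, $J_{\rm m}=\ip{A\bar e}{\bar e}$ and $J_{\rm f}=(A\tilde e,\tilde e)_\pi$. Then
\begin{equation}\label{eq:affine}
J_{\rm f}=\lambda\ip{x_0-\bar y}{\tilde e_0},\qquad R\ge-J,\qquad R\ge-2\sqrt{J_{\rm m}J_{\rm f}}-J_{\rm f}.
\end{equation}
\end{lemma}

\begin{proof}
Identity \eqref{eq:dual} follows from \eqref{eq:adj} and \eqref{eq:shift}. The derivative $w_n$ of $u_n$ in the direction $\theta-\theta_*$ satisfies $w_0=0$ and, by (H2),
\[
\Delta w_n+H_nw_n=\G_\theta(u_n)-\G_{\theta_*}(u_n)=\Delta u_n+\tau\rho_n .
\]
Since $\Lambda=2(\rho,w)_\pi$, we obtain \eqref{eq:Lambda}.

Now let the backbone be affine. Then $\Delta\tilde e_n+M_\theta\tilde e_n$ is independent of $n$. It therefore equals its mean, which is $\sum_n\pi_n\tilde e_{n+1}=-\lambda\tilde e_0/\gamma$. Taking $z=\tilde e$ in \eqref{eq:dual} gives the formula for $J_{\rm f}$.

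The sequence $z_n=n(u_n-u_{n-1})$, with $z_0=0$, satisfies $\Delta z+M_\theta z=\Delta u$. By \eqref{eq:dual} and the convexity of $\ell$,
\[
R=2(\rho,z)_\pi\ge\sum_{n\ge1}\pi_nn\big(\ell(u_n)-\ell(u_{n-1})\big)=\sum_{n\ge0}\pi_n\omega_n\ell(u_n),
\]
where $\omega_n=\lambda n-\gamma$. Under $\pi$, the sequence $\omega$ has mean zero and variance $\gamma\le1$. Also $\omega_n\ge-1$, which gives $R\ge-J$. For the last inequality, insert $\ell(u_n)=J_{\rm m}+2\ip{A\bar e}{\tilde e_n}+\ip{A\tilde e_n}{\tilde e_n}$ and apply the Cauchy--Schwarz inequality.
\end{proof}

The next lemma is the passivity estimate. It shows that $2(y,\rho)_\pi$ is a positive dissipation minus a time-discretization error.

\begin{lemma}\label{lem:diss}
Let $\lambda\le1/200$. Suppose that each $H_n$ either is symmetric with $-\frac\lambda4I\preceq H_n\preceq\frac1{16}I$, or satisfies $\|I-32H_n\|\le1$. Put
\[
K_n=\lambda I+\gamma H_n^T,\qquad D=\lambda|x_0|^2+(y,(2K-\lambda)y)_\pi .
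\]
Then
\begin{gather}
D\ge\lambda|x_0|^2+\tfrac\lambda2\|y\|_\pi^2,\qquad\|Ky\|_\pi\le\tfrac15\sqrt D,\qquad\|\Delta x\|_\pi\le\|\rho\|_\pi+\tfrac15\sqrt D,\label{eq:D1}\\
\lambda|x_0-\bar y|\le\sqrt{3\lambda D},\qquad|\bar\rho|\le\tfrac25\sqrt D.\label{eq:D2}
\end{gather}
If, for some $\varepsilon\ge0$,
\begin{equation}\label{eq:crit}
\|\rho\|_\pi\le\tfrac12\sqrt D+\varepsilon\qquad\text{and}\qquad R\ge-\tfrac\tau8D-\varepsilon^2,
\end{equation}
then $\Lambda\ge\frac\tau2J-52\varepsilon^2$.
\end{lemma}

\begin{proof}
We first check that
\[
\ip w{(2K_n-\lambda)w}\ge\max\{\tfrac\lambda2|w|^2,\;25|K_nw|^2\}\qquad(w\in V).
\]
In the symmetric case, the eigenvalues $k$ of $K_n$ lie in $[\frac34\lambda,\lambda+\frac1{16}]$. The concave function $2k-\lambda-25k^2$ is nonnegative at both endpoints, which proves the claim. In the other case, $16|H_n^Tw|^2\le\ip w{H_nw}$. The Cauchy--Schwarz inequality gives
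\[
|K_nw|^2\le(\lambda+\tfrac1{32})\big(\lambda|w|^2+32\gamma|H_n^Tw|^2\big)\le\tfrac1{25}\ip w{(2K_n-\lambda)w}.
\]

Equation \eqref{eq:adj} reads $\rho=Ky-\Delta x$, so \eqref{eq:D1} follows. The first bound in \eqref{eq:D2} follows from the first bound in \eqref{eq:D1}. The mean of $\Delta x$ is $\lambda(\bar y-x_0)$, which gives the second.

By \eqref{eq:shift}, $\|x\|_\pi^2=\lambda|x_0|^2+\gamma\|y\|_\pi^2$. Also $2(y,\Delta x)_\pi=\|y\|_\pi^2-\|x\|_\pi^2+\|\Delta x\|_\pi^2$. Hence
\[
2(y,\rho)_\pi=D-\|\Delta x\|_\pi^2 .
\]
Under \eqref{eq:crit}, we have $\|\Delta x\|_\pi^2\le(0.7\sqrt D+\varepsilon)^2\le\frac12D+50\varepsilon^2$. Now \eqref{eq:Lambda} yields $\Lambda\ge\frac\tau4D-51\varepsilon^2$. Finally, $J\le\|\rho\|_\pi^2\le\frac12D+2\varepsilon^2$ by \eqref{eq:equiv}.
\end{proof}

Lemma~\ref{lem:diss} needs a margin from the set where the loss blows up. The following weaker estimate needs none.

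\begin{lemma}\label{lem:edge}
In class {\rm(S)}, if $\lambda\le1/2$ and $\gamma\|G_\theta\|^2<1$, then $\Lambda\ge\frac\tau2J-C$.
\end{lemma}

\begin{proof}
We work in an orthonormal eigenbasis of $G_\theta$. A superscript $i$ denotes the coordinate belonging to the eigenvalue $g_i\in[\frac{15}{16},\frac{17}{16}]$. Put
\[
\nu_i=1-\gamma g_i^2>0,\qquad Q_i=\lambda|x_0^i|^2+\gamma\nu_i\|y^i\|_\pi^2,\qquad Q=\sum_iQ_i .
\]
Squaring $x^i=\rho^i+\gamma g_iy^i$ and using \eqref{eq:shift} gives $2\gamma g_i(y^i,\rho^i)_\pi=Q_i-\|\rho^i\|_\pi^2$. Since $\|\rho\|_\pi^2\le\kappa J$ and $R\ge-J$, it follows that
\begin{equation}\label{eq:Q}
\Lambda\ge\tfrac\tau2Q-2J.
\end{equation}
It suffices to show that $Q\ge\zeta J^{3/2}/16$ when $J\ge64\kappa$, where $\zeta=1/(256\kappa)$.

Let $z_n=u_n-u_0$ and $s=\Delta u_0$, so that $z_{n+1}=G_\theta z_n+s$. We claim that
\begin{equation}\label{eq:mode}
(\rho^i,z^i)_\pi\le\big(Q_i|s^i|\,\|z^i\|_\pi/\zeta\big)^{1/2}+2\sqrt\zeta\,\|\rho^i\|_\pi\|z^i\|_\pi .
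\end{equation}

\paragraph{Modes with $\nu_i\ge\zeta\lambda$}
Here $1-\gamma g_i\le\max\{\nu_i,\lambda\}\le\nu_i/\zeta$, and $\bar z^i=\gamma s^i/(1-\gamma g_i)$. By \eqref{eq:dual},
\[
(\rho^i,z^i)_\pi=\gamma\bar y^is^i\le\big(Q_i\gamma|s^i|^2/\nu_i\big)^{1/2}\le\big(Q_i|s^i||\bar z^i|/\zeta\big)^{1/2}.
\]

\paragraph{Modes with $\nu_i<\zeta\lambda$}
Since $\gamma(g_i^2-1)=\lambda-\nu_i$, we have $g_i-1\ge\lambda/3$. Thus $z_n^i=c(g_i^n-1)$ with $\lambda|c|\le3|s^i|$. The sequence $(g_i^n)_n$ has squared norm $\lambda/\nu_i>1/\zeta$, so $|c|\le2\sqrt\zeta\|z^i\|_\pi$. Applying \eqref{eq:dual} to $(cg_i^n)_n$ gives
\[
(\rho^i,z^i)_\pi=\lambda x_0^ic-\bar\rho^ic\le(Q_i\lambda c^2)^{1/2}+\|\rho^i\|_\pi|c|,
\]
which implies \eqref{eq:mode}.

\paragraph{Summation over the modes}
For $J\ge64\kappa$, we have $\|z\|_\pi\le2\sqrt J$ and $(\rho,z)_\pi=J-\ip{\bar\rho}{e_0}\ge\frac34J$. Summing \eqref{eq:mode} and using $|s|\le2$ gives
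\[
\tfrac34J\le(4Q\sqrt J/\zeta)^{1/2}+\tfrac14J .
\]
This is the required bound on $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta\in\mathcal D_\lambda$. Then $g(\theta)<(1-\lambda/4)^{-1/2}\le1+\lambda/4$, so $M_\theta\succeq-\frac\lambda4I$.

\paragraph{The estimate for small $\lambda$}
Put $\epsilon=\tau/24$ and suppose $\lambda\le\epsilon^4/12$. Lemma~\ref{lem:diss} applies and gives $|\bar e|\le|\bar\rho|\le\sqrt D$ and $J_{\rm m}\le D$. By \eqref{eq:affine} and \eqref{eq:D2},
\[
J_{\rm f}\le\sqrt{3\lambda D}\,(2+\sqrt D)\le\epsilon^2D+C\lambda .
\]
Consequently,
\begin{align*}
\|\rho\|_\pi&\le|\bar\rho|+\sqrt{\kappa J_{\rm f}}\le\tfrac12\sqrt D+C\sqrt\lambda,\\
R&\ge-\epsilon D-(1+1/\epsilon)J_{\rm f}\ge-3\epsilon D-C\lambda .
\end{align*}
This is \eqref{eq:crit} with $\varepsilon=C\sqrt\lambda$. Hence
\begin{equation}\label{eq:sharp}
\Lambda\ge\tfrac\tau2J-C\lambda .
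\end{equation}

\paragraph{Completion of the proof}
For $\lambda>\epsilon^4/12$, inequality \eqref{eq:sharp} follows from Lemma~\ref{lem:edge} with a larger $C$. Add to it $\lambda$ times the inequality of Lemma~\ref{lem:edge} at the parameter $\lambda/4$. Averaging over the instances and $u_0$ gives \eqref{eq:main}. At a stationary point, the left side of \eqref{eq:main} is nonpositive.
\end{proof}

\subsection{Nonlinear and nonsymmetric backbones}

When $\Theta$ itself enforces stability, the longer runs are unnecessary, and either affinity or symmetry can be dropped.

\begin{theorem}\label{thm:nonlin}
There is $\lambda_0\ge1/C$ such that, for $0<\lambda\le\lambda_0$ and $\theta\in\Theta$,
\[
\ip{\nabla J_\lambda(\theta)}{\theta-\theta_*}\ge\frac\tau2J_\lambda(\theta)-
\begin{cases}C\lambda&\text{in class {\rm(A)}},\\ C\sqrt\lambda&\text{in class {\rm(N)}}.\end{cases}
\]
\end{theorem}

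\begin{proof}
Lemma~\ref{lem:diss} applies in both classes. The proof of \eqref{eq:sharp} for small $\lambda$ made no further use of symmetry, so it settles class (A). In class (N), we estimate $S=\sum_n\pi_n|y_n||\Delta u_n|$.

\paragraph{Decay of the increments}
The sequence $u_n$ is gradient descent on the convex function $\Phi=\Phi_\theta$, whose Hessian is at most $I$. Hence $|\Delta u_n|$ is nonincreasing, and for every $z\in V$,
\[
\Phi(u_{j+1})-\Phi(z)\le\tfrac12\big(|u_j-z|^2-|u_{j+1}-z|^2\big).
\]
Let $2\le n\le n'$ and $k=\lfloor n/2\rfloor$. Use this inequality with $z=u_j$ for $j\ge k$, and with $z=u_{n'}$ for $j<k$. We obtain
\[
\tfrac12(n-k)|\Delta u_n|^2\le\Phi(u_k)-\Phi(u_{n'})\le\frac{|u_{n'}-u_0|^2}{2k}.
\]
If $n\le1/\lambda$, the indices $n'\ge n$ have $\pi$-measure at least $1/4$. One of them therefore satisfies $|e_{n'}|\le2\|e\|_\pi\le2\|\rho\|_\pi$. By monotonicity, for all $n\ge0$,
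\begin{equation}\label{eq:incr}
|\Delta u_n|\le C(1+\|\rho\|_\pi)\Big(\frac1{n+1}+\lambda\Big).
\end{equation}

\paragraph{The bound on $S$}
Let $T=\lceil\lambda^{-1/2}\rceil$. For $n<T$, \eqref{eq:D1} gives
\[
|y_n|\le|x_0|+\sum_{j\le n}|\Delta x_j|\le C\sqrt{(n+1)/\lambda}\,\big(\sqrt D+\|\rho\|_\pi\big).
\]
For $n\ge T$, use the Cauchy--Schwarz inequality with $\|y\|_\pi^2\le2D/\lambda$ and
\[
\sum_{n\ge T}\pi_n|\Delta u_n|^2\le C\lambda^{3/2}(1+\|\rho\|_\pi)^2 .
\]
Together with \eqref{eq:incr}, these bounds yield
\[
S\le C\lambda^{1/4}(1+\|\rho\|_\pi)(\sqrt D+\|\rho\|_\pi)\le\epsilon\big(D+\|\rho\|_\pi^2\big)+C\sqrt\lambda
\]
for $\epsilon=\tau/24$ and $\lambda\le\lambda_0$.

\paragraph{The bound on the residual}
Take $z=\rho$ in \eqref{eq:dual}. We have $|\rho_0|\le2\kappa$, $|\Delta\rho_n|\le\kappa|\Delta u_n|$ and $\gamma\|Hy\|_\pi\le\|Ky\|_\pi$. Therefore
\[
\|\rho\|_\pi^2\le2\kappa\sqrt{\lambda D}+\kappa S+\tfrac15\sqrt D\,\|\rho\|_\pi .
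\]
Since $\kappa\epsilon=1/384$, Young's inequality gives $\|\rho\|_\pi^2\le\frac14D+C\sqrt\lambda$. Then $R\ge-2S\ge-3\epsilon D-C\sqrt\lambda$. Thus \eqref{eq:crit} holds with $\varepsilon=C\lambda^{1/4}$. Averaging completes the proof.
\end{proof}

\begin{corollary}\label{cor:sgd}
In class {\rm(A)} or {\rm(N)}, let $\lambda\le\lambda_0$. Run projected stochastic gradient descent from any point of $\Theta$ with step size $\eta=\lambda^{13/2}$. At each step, draw one instance, one initial state and one depth $n\sim\pi$. After $T\ge\lambda^{-7}$ steps,
\[
\frac1T\sum_{t<T}\mathbb EJ_\lambda(\theta_t)\le C\sqrt\lambda .
\]
\end{corollary}

\begin{proof}
The backbone is nonexpansive, so $|u_n|\le C(n+1)$ and $\|D_\theta u_n\|\le C(n+1)^2$. The stochastic gradient is thus unbiased, with second moment at most $C\lambda^{-6}$. By Theorem~\ref{thm:nonlin},
\[
\mathbb E|\theta_{t+1}-\theta_*|^2\le\mathbb E|\theta_t-\theta_*|^2-\eta\tau\,\mathbb EJ_\lambda(\theta_t)+C\eta\sqrt\lambda+C\eta^2\lambda^{-6}.
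\]
Sum over $t<T$ and divide by $\eta\tau T$.
\end{proof}

\subsection{An error floor for deterministic depth}

Assumptions (H1) and (H2) do not suffice if one trains at a single depth at a time. One additional feature, an inexact one-shot surrogate, already creates a trap.

Fix a training set of quadratic problems with $|u^*|\le1/4$. Give functions of the instance the inner product $[w,w']=\frac1m\sum_j\ip{A(v_j)w(v_j)}{w'(v_j)}$. Suppose that $u^*$ and $f$ are linearly independent, and that $h$ is a unit vector orthogonal to both. The three scalar problems $au=1/4$ with $a=1,2,3$ are an example. Consider
\begin{equation}\label{eq:trap}
\G_\theta(u)=u+\theta_1\tau(f-Au)+2\theta_2q,\qquad q=u^*+\delta h .
\end{equation}
For small $\tau$ and $\delta$, this backbone belongs to class (S) with $\theta_*=(1,0)$. In particular, $L_n(\theta_*)$ tends to zero geometrically.

\begin{theorem}\label{thm:trap}
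Let $\tau$ be sufficiently small, depending on the training set and $h$. Let $0<\delta\le\tau^2$ and $0\le\sigma\le\delta$. For every $n\ge1$, the loss $L_n$ of \eqref{eq:trap} has a strict local minimizer $\theta^{(n)}$ in the interior of $\Theta$ with
\[
L_n(\theta^{(n)})\ge\delta^2/4 .
\]
Gradient flow on $L_1$ converges to $\theta^{(1)}$ from every initialization. For $n\ge2$, gradient flow on $L_n$ started at $\theta^{(n-1)}$ or at $0$ stays in $\Theta$ and converges to $\theta^{(n)}$.
\end{theorem}

\begin{proof}
In this proof, constants depend only on the training set and $h$.

\paragraph{A local minimizer at every depth}
Put $X=n\tau\theta_1$, $Y=2n\theta_2$ and $\psi_n(t)=\frac1n\sum_{j<n}(1-t/n)^j$. Then
\[
L_n=[W,W]+\sigma^2\chi_n(X),\qquad W=\psi_n(XA)(Xf+Yq)-u^*,
\]
where $\chi_n(X)\ge0$ is the average of $d^{-1}\operatorname{tr}A(I-XA/n)^{2n}$. On bounded sets, the derivatives of $\psi_n$ and $\chi_n$ of each fixed order are bounded uniformly in $n$. Since $Au^*=f$,
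\begin{equation}\label{eq:taylor}
W=\frac{n+1}{2n}Xf+(Y-1)u^*+\delta h+O\big(X^2+(Y-1)^2+\delta^2\big).
\end{equation}
The loss is quadratic in $Y$. For $|X|\le r$ with $r$ small, we can therefore write
\[
L_n=\varphi_n(X)+a_n(X)Z^2,\qquad Z=Y-Y_n(X),\qquad a_n\ge c>0 .
\]
When $\delta=\sigma=0$, \eqref{eq:taylor} gives $\varphi_n'(0)=0$ and $\varphi_n''(0)\ge\frac12\operatorname{dist}(f,\mathbb Ru^*)^2$. After fixing $r$ small enough and decreasing $c$, we have $\varphi_n''\ge c$ on $[-r,r]$ for all $n$ and all small $\delta$.

The strip $|X|\le r$ thus contains exactly one critical point $\theta^{(n)}$. It is a strict local minimizer, and it has $X=O(\delta)$ and $Y=1+O(\delta)$. At this point, \eqref{eq:taylor} gives $[W,h]=\delta+O(\delta^2)$. Hence $L_n\ge\delta^2/4$. The loss $L_1$ is a strictly convex quadratic, so the assertion about $n=1$ follows.

\paragraph{The flow stays in the strip}
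After a time change, gradient flow reads
\[
\dot X=-\tfrac14\tau^2\,\partial_XL_n,\qquad\dot Y=-\partial_YL_n .
\]
For $n\ge2$, both initializations have $X=O(\tau^2)$ and $|Z|\le1+O(\tau^2)$. While $|X|\le r$ and $|Z|\le2$, we have $\dot X=O(\tau^2)$ and
\[
|Z(t)|\le|Z(0)|e^{-2ct}+O(\tau^2).
\]
At $t=\tau^{-1/2}$, both $X$ and $Z$ are therefore $O(\tau^{3/2})$, and the loss exceeds $L_n(\theta^{(n)})$ by $O(\tau^3)$. The loss decreases, so $X$ and $Z$ remain $O(\tau^{3/2})$ afterwards. The flow converges to the only critical point in the strip. Throughout, $|\theta_1|=O(\sqrt\tau)$ and $|\theta_2|\le3/4$.
\end{proof}

\paragraph{Discussion on the two landscapes}
At $\theta^{(n)}$, the network adds about $q/n$ at each step. It is accurate only if it is stopped at depth $n$. The loss $L_n$ does not penalize this, while a random depth does. Theorem~\ref{thm:main} shows that randomizing the depth removes every poor stationary point, and not only those of this form.

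\section{Dynamic depth training algorithm}\label{sec:train}

We now work in class (S) with $\sigma>0$.

\paragraph{Motivation}
For small $\lambda$, the loss $F_\lambda$ may be infinite at the initial weights. The mean depth must therefore grow gradually. Once the backbone is a nearly consistent contraction, deterministic depths become safe, and they remove the remaining bias at a geometric rate.

Let $\Pi$ be the projection onto the unit ball, and put $C_1=4C_0/\tau$.

\begin{algorithm}[H]
\caption{Train-and-Unroll with random depth. Inputs: any $\theta\in\Theta$, an integer $N\ge2$, and a step size $\eta$.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $\lambda=1/2$ and $\nu_0=\mu/(8C_1N)$.
\STATE \textbf{Step 1:} While $F_\lambda(\theta)>C_1\lambda$, set $\theta\leftarrow\Pi(\theta-\eta\nabla F_\lambda(\theta))$.
\STATE If $\lambda>1/N$, set $\lambda\leftarrow\max\{\lambda-\nu_0,1/N\}$ and repeat Step 1.
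\STATE \textbf{Step 2:} Set $\theta_N=\theta$. For $n=N,N+1,\dots$, set $\theta_{n+1}=\Pi(\theta_n-\eta\nabla L_n(\theta_n))$.
\end{algorithmic}
\end{algorithm}

The consistency defect $r_\theta=b_\theta-M_\theta u^*$ is linear in $\theta$. Let $\mathcal K$ be the kernel of $\theta\mapsto m^{-1/2}(r_\theta(v_j))_{j\le m}$. Let $\alpha$ be the minimum of $1$ and the nonzero singular values of this map. We make no assumption on $\dim\mathcal K$.

\begin{theorem}\label{thm:alg}
In class {\rm(S)} with $\sigma>0$, there are $N$, $1/\eta$ and $P$, bounded by a polynomial in $\kappa,m,d,1/\sigma$ and $1/\alpha$, such that the following hold for every initialization.
\begin{enumerate}
\item[(i)] Step 1 uses at most $4N/\eta$ gradient steps over all stages.
\item[(ii)] $L_n(\theta_n)\le Pe^{-(n-N)/P}$ for all $n\ge N$.
\item[(iii)] The weights converge to a limit $\theta_\infty$. On each training instance, $\G_{\theta_\infty}$ is a contraction with fixed point $u^*$. Moreover,
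\[
g(\theta_\infty)\le1-\frac{\sigma^2}{8C_1md},\qquad\sum_{n\ge0}L_n(\theta_\infty)\le4C_1+2 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The bound on the summed error depends only on $\kappa$. The bounds on the contraction factor and on the number of steps also depend on the dimension. The theorem counts exact gradient evaluations, and we have not optimized the degree of the polynomial.
\end{remark}

\begin{proof}
We analyze the two steps in turn, and choose $N$ in the third part.

\paragraph{Termination of the curriculum}
Put $\nu=1-(1-\lambda/4)\hat g^2$, where $\hat g=\max\{1,g(\theta)\}$. This is a $1$-Lipschitz function of $\theta\in\Theta$. By (H1), the loss $L_n$ and its first two derivatives are bounded by $C(n+1)^4\hat g^{2n}$. Together with \eqref{eq:excite}, this gives, on $\mathcal D_\lambda$,
\begin{equation}\label{eq:barrier}
F_\lambda+|\nabla F_\lambda|+\|\nabla^2F_\lambda\|\le C\nu^{-5},\qquad\nu\ge\min\Big\{\frac\lambda4,\frac{\mu\lambda^2}{4F_\lambda}\Big\}.
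\end{equation}
At initialization, $\nu\ge1-\frac78(\frac{17}{16})^2\ge\nu_0$. At the end of a stage, \eqref{eq:barrier} gives $\nu\ge2\nu_0$. The update of $\lambda$ lowers $\nu$ by at most $\nu_0$. Every stage therefore starts with $F_\lambda\le C\nu_0^{-5}$.

On this sublevel set, \eqref{eq:barrier} gives $\nu\ge\nu_1$, where $1/\nu_1$ is polynomial in $\kappa$, $N$ and $1/\mu$. At points of $\Theta$ within distance $\nu_1/2$ of the set, both derivatives are bounded by $B_1=C(\nu_1/2)^{-5}$. Take
\[
\eta\le\min\{\nu_1/(2B_1),\;1/(NB_1^2)\}.
\]
By the descent lemma, no projected step increases $F_\lambda$, so the iterates stay in the sublevel set.

Whenever a step is taken, Theorem~\ref{thm:main} gives $\ip{\nabla F_\lambda}{\theta-\theta_*}\ge C_0\lambda\ge1/N$. The step therefore decreases $|\theta-\theta_*|^2$ by at least $2\eta/N-\eta^2B_1^2\ge\eta/N$. The point $\theta_*$ is the same in all stages, and (i) follows.

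\paragraph{Emergence of contraction}
Put $\beta=\mu/(8C_1)$ and suppose $N\ge1/\beta$. At $\theta_N$, with $\lambda=1/N$, \eqref{eq:excite} gives
\[
\frac{\mu\lambda}{1-(1-\lambda)g^2}\le J_\lambda\le C_1\lambda .
\]
Hence $1-g^2\ge8\beta-2\lambda\ge6\beta$, and so $g(\theta_N)\le1-2\beta$.

Next, $r_\theta=e_{n+1}-G_\theta e_n$ for every $n$. Taking $\pi$-norms gives $|r_{\theta_N}|\le3\sqrt J$. Let $\theta^\perp$ denote the component of $\theta$ orthogonal to $\mathcal K$. Averaging the square of the last bound yields
\begin{equation}\label{eq:close}
|\theta_N^\perp|\le3\alpha^{-1}\sqrt{C_1/N}.
\end{equation}

\paragraph{Removal of the bias}
On the convex set $\Theta_\beta=\{\theta\in\Theta:g(\theta)\le1-\beta\}$, the iterates converge to $u_\infty=u^*+M_\theta^{-1}r_\theta$, and $u_n-u_\infty=G_\theta^n(u_0-u_\infty)$. The limiting loss is $L_\infty(\theta)=\mathcal Q_\theta(\theta^\perp)$, where
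\[
\mathcal Q_\theta(\xi)=\mathbb E\ip{AM_\theta^{-1}r_\xi}{M_\theta^{-1}r_\xi}\ge\alpha^2|\xi|^2\qquad(\xi\perp\mathcal K).
\]
There is $B\ge1$, polynomial in $\kappa$ and $1/\beta$, that bounds the quadratic form $\mathcal Q_\theta$ and its $\theta$-derivative on $\Theta_\beta$, and for which
\[
|L_n-L_\infty|+|\nabla L_n-\nabla L_\infty|\le\epsilon_n:=B(1-\beta/2)^n
\]
there. With $t=|\theta^\perp|$, it follows that
\[
|\nabla L_\infty|\le3Bt,\qquad\ip{\nabla L_\infty}{\theta^\perp}\ge2\alpha^2t^2-Bt^3 .
\]

Choose an integer $n_1\ge1/\beta$ such that
\[
\sum_{n\ge n_1}\epsilon_n\le\epsilon_*:=\frac{\alpha^2}{56B^2n_1}.
\]
Then choose $N\ge n_1$ so that the right side of \eqref{eq:close} is at most $\epsilon_*$. Both can be taken of polynomial size. Finally, require also $\eta\le\alpha^2/(9B^2)$.

Put $t_n=|\theta_n^\perp|$. The projection $\Pi$ is a radial scaling, so it does not increase the distance to $\mathcal K$. As long as $\theta_n\in\Theta_\beta$ and $t_n\le\alpha^2/B$, we obtain
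\begin{equation}\label{eq:rec}
t_{n+1}\le(1-\eta\alpha^2/2)t_n+\eta\epsilon_n,\qquad|\theta_{n+1}-\theta_n|\le\eta(3Bt_n+\epsilon_n).
\end{equation}
These inequalities give $t_n\le2\epsilon_*$ and $\eta\sum_nt_n\le4\epsilon_*/\alpha^2$. The total displacement therefore satisfies
\begin{equation}\label{eq:disp}
\sum_n|\theta_{n+1}-\theta_n|\le\frac{13B\epsilon_*}{\alpha^2}\le\frac1{4Bn_1}\le\beta .
\end{equation}
By induction, both conditions persist for all $n$. By \eqref{eq:rec}, $t_n$ decays geometrically. Since $L_n(\theta_n)\le Bt_n^2+\epsilon_n$, this proves (ii). Also $\theta_n\to\theta_\infty\in\mathcal K\cap\Theta_\beta$.

\paragraph{The summed error}
For $n\le N$ we have $(1-1/N)^n\ge1/4$, so $\sum_{n<n_1}L_n(\theta_N)\le4C_1$. On $\Theta_\beta$ we have $|\nabla L_n|\le4B$. By \eqref{eq:disp}, replacing $\theta_N$ with $\theta_\infty$ changes this sum by at most $1$. Since $L_\infty(\theta_\infty)=0$, the terms with $n\ge n_1$ sum to at most $\epsilon_*\le1$. This proves (iii).
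\end{proof}

\begin{corollary}\label{cor:gen}
In Theorem~\ref{thm:alg}, let the $m\ge2$ training instances be independent samples from a distribution on which the assumptions of class {\rm(S)} hold. With probability at least $1-\delta$, the iterates of $\G_{\theta_\infty}$ converge geometrically to the exact solution on all instances outside a set of probability
\[
O\Big(\frac{p\log(2d)\log m+\log(1/\delta)}{m}\Big).
\]
\end{corollary}

\begin{proof}
Convergence holds on $\{v:M_\theta(v)\succ0,\ |r_\theta(v)|^2=0\}$. By Sylvester's criterion, this set is defined by $d+1$ polynomial conditions of degree $O(d)$ in $\theta$ and the entries of the features and of $u^*$. Families with $p$ parameters defined by $s$ polynomial conditions of degree at most $k$ have VC dimension at most $2p\log_2(8eks)$~\cite{gj}. Our family therefore has VC dimension $O(p\log(2d))$.

For a family of VC dimension $\mathrm{VC}$, with probability at least $1-\delta$, every member containing the sample has a complement of probability $O((\mathrm{VC}\log m+\log(1/\delta))/m)$~\cite{behw}. Apply this to $\theta=\theta_\infty$.
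\end{proof}

\section{Applications to Darcy and Helmholtz problems with gated backbones}\label{sec:app}

\subsection{Elliptic Darcy operators}

Let $V\subset H_0^1(\Omega)$ be a finite element space with inner product $\int\nabla u\cdot\nabla w$. An instance consists of a coefficient $1\le a\le a_{\max}$ and a source whose Riesz representative $f\in V$ has $|f|\le1$.

As in the adaptive convolution of~\cite{hlx}, let $g_i=\mathrm{MLP}_i(\mathrm{Filter}*a)$ be gates. We take them to be fixed hidden units with $|g_i|\le1$ and $g_1=a/a_{\max}$. Define
\[
\ip{M_iu}{w}=\int_\Omega g_i\,\nabla u\cdot\nabla w .
\]
As source features, take $f$ and any other vectors $q_j(v)$ with $|q_j|\le1$. These may be outputs of pretrained neural operators.

After all $p$ features are scaled by $1/(16\sqrt p)$, the backbone belongs to class (S) with $\kappa=\sqrt{2p}\,a_{\max}$. The bound in Theorem~\ref{thm:main} is therefore independent of the mesh and of the roughness of $a$. So is the bound on the summed error in Theorem~\ref{thm:alg}(iii).

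For nonlinear laws, take the potentials $\Phi_i(u)=\int_\Omega\Sigma(w_i\cdot\nabla u+g_i)$ with $w_i$ fixed vectors, together with source features. Here $\Sigma'$ is a nondecreasing $C^1$ activation with bounded derivative. With nonnegative weights on the $\Phi_i$, the scaled backbone belongs to class (N), provided that a positive multiple of the strongly convex target energy is among its potentials.

\subsection{Helmholtz with impedance boundary conditions}

Regard a complex finite element space, with the wavenumber-weighted $H^1$ norm, as a real Euclidean space. Write the Galerkin system as $T(v)u=F$. Assume the discrete stability bound $|Tu|\ge c_1|u|$, and normalize $|F|\le c_1$. Suppose that $T=\sum_it_iT_i(v)$ with fixed numbers $|t_i|\le c_2$, where $c_2\ge c_1$. Here the $T_i$ are gated stiffness, mass and boundary operators of norm at most one.

Take the energy $\En(u)=|Tu-F|^2/(2c_1^2)$. Use the operator features $T_i^*T_j+T_j^*T_i$ and the source features $T_i^*F/c_1$, all scaled by $1/(32\sqrt p)$. The backbone then belongs to class (S) with $\kappa=O(p\,c_2^2/c_1^2)$.

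Theorem~\ref{thm:alg} shows that training on the squared residual produces a contractive stationary solver for the indefinite training problems. No smallness of the contrast and no interior absorption is required. The frequency enters only through the quantities listed in that theorem.

\section{Conclusions and future work}\label{sec:concl}

For the backbones considered here, the choice of training depth can decide whether self-composition learns a solver. Training at one depth at a time can leave an error floor even when the model contains an exact iteration. A geometric depth makes backpropagation dissipative, and this rules out poor stationary points with mesh-independent constants. For symmetric affine backbones, gradually increasing the mean depth yields a consistent contraction from any initialization.

Several problems remain open. We do not know whether the stability constraint can be removed for nonsymmetric or nonlinear backbones. Our proof uses exact representability of the gradient of the loss, so it covers neither the $L^2$ loss nor misspecified models. It would also be valuable to compare the trained solver with the fastest one in its class.

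\end{document}
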